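# Quantitative Nonconvergence of Canonical Genetic Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Rudolph proved that the probability that the population of the canonical genetic algorithm (CGA) contains a global optimum tends to a limit smaller than one. This paper shows how small the limit is. Let $l$ be the string length and $n$ the population size, and suppose that the optimum is unique and the mutation probability is $1/l$.

For every objective function and every crossover operator that preserves the bits shared by the whole population, the limit is at most $\exp(-l/(4n)^{n+3})$. Over this class the best attainable limit passes from zero to one at the sharp threshold $n\sim\ln l/\ln\ln l$.

If a bit flip changes the fitness by a factor $1+O(1/l)$ and crossover chooses its masks independently of the strings, the limit is at most $\sqrt{nl}\,\exp(-\Omega(l/\sqrt n))$, which vanishes for $n\le l^{2-\varepsilon}$. If in addition $n=o(l)$, a typical individual is asymptotically no fitter than a random string, and this can fail for $n=l$. These bounds hold for every initialization.

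**Keywords:** canonical genetic algorithm, global convergence, Markov chains, crossover, population size

## 1 Introduction

The canonical genetic algorithm (CGA) [1] uses crossover, mutation and proportional selection to attack the problem

$$\max\{f(b)\mid b\in\mathbb B^l\},\tag{1}$$

where $\mathbb B^l=\{0,1\}^l$ and $f$ is positive and nonconstant. Let $f^*$ be the maximum and $Z_t$ the best fitness among the $n$ individuals of generation $t$. Rudolph [2, Theorem 4] proved that

$$P_\infty:=\lim_{t\to\infty}P\{Z_t=f^*\}<1.\tag{2}$$

This leaves open whether $P_\infty$ is close to one or close to zero.

Annealing the mutation probability alone does not restore convergence [3], whereas also increasing the selection pressure can [4], [5]. Quantitative negative results mostly concern the algorithm *without* crossover. With mutation probability $1/l$, that algorithm is inefficient on every function with a unique optimum if $n\le\frac14\ln l$ [6], on OneMax (the number of ones) [7], and on linear functions for polynomial $n\ge l^{2+\varepsilon}$ [8]. With crossover, the strongest published result of this kind appears to be that of Oliveto and Witt [9]. It covers OneMax, uniform crossover and $n\le l^{1/4-\varepsilon}$.

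This paper replaces (2) by explicit bounds for whole classes of objective functions and crossover operators. For a unique optimum and mutation probability $1/l$ they read as follows.

- If crossover preserves the bits shared by all individuals, then $P_\infty\le\exp(-l/(4n)^{n+3})$ for every $f$ (Theorem 3). The threshold $n\sim\ln l/\ln\ln l$ is sharp for this class of operators (Corollary 3).
- If neighboring strings differ in fitness by a factor $1+O(1/l)$ and the crossover masks are independent of the strings, then $P_\infty\le\sqrt{nl}\,\exp(-\Omega(l/\sqrt n))$ (Theorem 4). This bound is effective up to $n=l^{2-\varepsilon}$.
- If moreover $n=o(l)$, a typical individual is asymptotically no fitter than a random string (Theorem 5). This can fail for $n=l$ (Theorem 7).

Under uniform initialization the bounds also limit the speed of the convergent variants in [2], and they extend the range of [9] to $n\le l^{1-\varepsilon}$.

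Theorems 4 and 5 use a change of measure. Hledík, Barton and Tkačik [10] bounded the rate at which a selected population diverges from a neutral one in terms of population size and fitness variance. The comparison process used here is not neutral: its selection sees everything except some recent mutations.

Section 2 fixes the model and section 3 provides the tools. Section 4 contains the upper bounds, and section 5 discusses their sharpness.

## 2 Canonical Genetic Algorithms

Throughout, $n,l\ge2$ and the mutation probability satisfies $0<p\le1/2$. The Hamming distance is $H$, the number of ones in $x$ is $|x|$, and $N^*$ is the number of maximizers of $f$. A population is an $n$-tuple of strings. Starting from an arbitrary population $Y_0$, the algorithm repeats for $t=0,1,\dots$:

1. *Selection:* form $X_t$ by $n$ independent draws from $Y_t$, each choosing $Y_{t,j}$ with probability $f(Y_{t,j})/\sum_k f(Y_{t,k})$.
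2. *Crossover:* transform $X_t$ according to a fixed stochastic matrix.
3. *Mutation:* flip every bit independently with probability $p$, which gives $Y_{t+1}$.

As in [2], $Z_t$ is the best fitness in $X_t$. A quantitative theory must restrict step 2, since an arbitrary stochastic matrix could simply write down the optimum.

**Definition 1.** A crossover operator is

(a) *respectful* (cf. [11]) if, whenever all $n$ inputs have the same bit at a locus, all outputs have that bit there;

(b) *blind* if it draws an array $(a(j,i))$ of indices, independently of everything else, and copies bit $i$ of output $j$ from input $a(j,i)$. The law of the array is arbitrary. □

Blind operators are respectful. One-point, multi-point and uniform crossover with random mating are blind for every crossover probability in $[0,1]$. So is *gene pool crossover*, in which all $a(j,i)$ are independent and uniform.

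**Definition 2.** For $s>0$, the function $f$ is *$s$-smooth* if $|\ln f(x)-\ln f(y)|\le s\,H(x,y)$ for all $x,y$. □

Every positive $f$ is $s$-smooth for some $s$, and from now on $s$ denotes such a number. The bounds depend on

$$\theta=\max\{e^{-ns},\ \min(1,pl)^{n-1}\},\qquad \Gamma=\frac{pl}{ns^2}.$$

Note that $\theta=1$ for every $f$ if $p\ge1/l$.

## 3 Markov Chains and Changes of Measure

Two known results are needed.

**Theorem 1** ([2, Theorem 3 and Corollary 1]). The chain $(X_t)$ has a positive transition matrix. Its law therefore converges to a unique stationary distribution from every initialization. □

**Theorem 2** ([12]). If a function $G$ of $k$ independent bits changes by at most one when one bit changes, then $P\{|G-\mathrm EG|\ge a\}\le2e^{-2a^2/k}$ for all $a>0$. □

Let the crossover be blind. Fix $Y_0$, a number $T\ge1$ of generations and a set $K$ of loci. A *history* lists the selected indices, crossover arrays and flips of these generations. The *shadow population* $\tilde Y_t$ is computed from the same history with all flips at loci in $K$ omitted.

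Let $Q$ be the law on histories under which selection uses the values $f(\tilde Y_{t,j})$ in place of $f(Y_{t,j})$. Under $Q$ the flips in $K$ are independent of the rest of the history. Each bit of $Y_{t,j}$ has passed through $t$ mutation steps, and different loci use different flips. This gives the following property.

**(S)** Under $Q$, given the rest of the history, $Y_{t,j}$ arises from $\tilde Y_{t,j}$ by flipping the loci of $K$ independently with probability $u_t=\frac12(1-(1-2p)^t)$.

**Lemma 1.** Let $M\ge0$, and let $F$ be the event that $H(Y_{t,j},\tilde Y_{t,j})>M$ for some $j$ and some $1\le t<T$. Then every set $E$ of histories satisfies

$$P(E)\le \exp\!\big(\tfrac12 n(T-1)s^2M^2\big)\sqrt{Q(E)+Q(F)}.$$

*Proof.* Let $P'$ select by true fitness until some string is farther than $M$ from its shadow, and by shadow fitness from that round on. Histories outside $F$ have the same probability under $P$ and $P'$. Hence $P(E)\le P(E\cup F)=P'(E\cup F)$.

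The density $\Lambda=dP'/dQ$ has one factor for each draw. The factor equals one in the first round and whenever $P'$ uses shadow fitness. Otherwise let $w_j$ be the shadow selection probabilities, $G_j=f(Y_{t,j})/f(\tilde Y_{t,j})$ and $g=\sum_jw_jG_j$. Drawing $j$ contributes the factor $G_j/g$.

With $c=sM$ we have $e^{-c}\le G_j\le e^c$, and so $G_j^2\le2G_j\cosh c-1$. Given the past, the second moment of the factor under $Q$ is therefore

$$\sum_jw_j\frac{G_j^2}{g^2}\le\frac{2\cosh c}{g}-\frac1{g^2}\le\cosh^2c\le e^{c^2}.$$

Successive conditioning gives $\mathrm E_Q\Lambda^2\le e^{n(T-1)c^2}$. Now apply the Cauchy–Schwarz inequality to $P'(E\cup F)=\mathrm E_Q[\Lambda 1_{E\cup F}]$. □

## 4 Markov Chain Analysis of the Limit Probability

The first bound counts the loci at which the optimal bit has disappeared from the population.

**Lemma 2.** Let the crossover be respectful and $L=\min\{l,1/p\}$. For every string $b$,

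$$\lim_{t\to\infty}P\{b\in X_t\}\le\exp\!\big(-L\theta/(4n)^{n+1}\big).$$

*Proof.* Put $h=\lceil L/2\rceil$, $\rho=(1-p)^n$ and $\beta=p\theta(4n)^{-n}$. Then $hp\le1$, $2h\le l+1$ and $\beta\le\rho$. Call a locus *lost* in $X_t$ if all strings differ from $b$ there, and *open* otherwise. Let $D_t$ be the number of lost loci.

Suppose $D_t<h$, so that $l'\ge h$ loci are open. Condition on $X_t$, on the outcome of crossover and on the flips at the lost loci. We claim that some open locus becomes lost with probability at least $h\beta$. It suffices that all $n$ draws choose the same individual and that this individual differs from $b$ at an open locus. Two estimates are available.

(i) After mutation each string independently differs from $b$ at an open locus with probability at least $1-(1-p)^h\ge hp/2\ge Lp/4$. For any selection probabilities $w_j$, all draws coincide with probability $\sum_jw_j^n\ge n^{1-n}$. The required probability is thus at least

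$$\frac{hp}{2}\Big(\frac{Lp}{4}\Big)^{n-1}n^{1-n}\ge hp\,(4n)^{-n}\min(1,pl)^{n-1}.$$

This proves the claim for $p>1/l$.

(ii) Let $p\le1/l$, so that $(1-p)^l\ge1/4$. Let $x$ be a fittest individual after crossover and the flips at the lost loci. If $x$ differs from $b$ at an open locus, require that no flip occurs at an open locus of any string. Otherwise require exactly one such flip, located in $x$. The two probabilities are $(1-p)^{nl'}$ and $l'p(1-p)^{nl'-1}$, and both are at least $hp\,4^{-n}$.

The resulting copy of $x$ has fitness at least $e^{-s}f(x)$, and every other string has fitness at most $f(x)$. Each draw therefore chooses this copy with probability at least $e^{-s}/n$. The required probability is at least $hp(4n)^{-n}e^{-ns}$, which together with (i) proves the claim.

Let $C_t=\min\{D_t,h\}$. Since crossover is respectful, a lost locus remains lost if no string mutates there. These events are independent and have probability $\rho$. Apply this to $C_t$ of the lost loci. If $C_t<h$, use also the claim and $1-h\beta y\le(1-\beta y)^{h-C_t}$. For $y\in[0,1]$, with $0^0=1$, this yields

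$$\mathrm E[(1-y)^{C_{t+1}}\mid X_t]\le(1-\rho y)^{C_t}(1-\beta y)^{h-C_t}.$$

It follows by induction that

$$\mathrm E(1-y)^{C_t}\le(1-\delta_ty)^h,\qquad \delta_0=0,\quad\delta_{t+1}=\beta+(\rho-\beta)\delta_t.\tag{3}$$

For the induction step, apply the hypothesis at $y'=(\rho-\beta)y/(1-\beta y)\in[0,1]$ and multiply by $(1-\beta y)^h$.

If $b\in X_t$ then $C_t=0$, so $y=1$ gives $P\{b\in X_t\}\le(1-\delta_t)^h$. Moreover $\delta_t\to\delta=\beta/(1-\rho+\beta)$. Since $1-\rho\le np$ and $\ln(1+x)\ge x/2$ on $[0,1]$,

$$(1-\delta)^h\le\Big(1+\frac{\beta}{np}\Big)^{-h}\le\exp\!\big(-L\theta/(4n)^{n+1}\big).\qquad\square$$

**Theorem 3.** Suppose that the crossover is blind, or that it is respectful and $p\le1/l$. For every objective function and every initialization,

$$P_\infty\le N^*\exp\!\big(-l\theta/(4n)^{n+3}\big).$$

*Proof.* If $p\le16n^2/l$, then $L\ge l/(4n)^2$ and Lemma 2 suffices.

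Otherwise the crossover is blind, and we count selection outcomes, an idea used in [13]. Put $T=\lfloor1/(2p)\rfloor$. Then $2pT\ge1/2$, so $u_T\ge\frac12(1-e^{-1/2})>1/6$. Condition on $Y_{t-T}$. There are $n^{nT}$ possible sequences of selected indices in the next $T$ generations. If one sequence is prescribed in advance, each resulting string equals a given $b$ with probability at most $(1-u_T)^l$, by the argument for (S). A union bound gives

$$P\{b\in Y_t\}\le n^{nT+1}e^{-l/6}\le e^{-l/8},$$

because $(nT+1)\ln n\le n^2T<l/32$. Sum over the maximizers $b$. □

For a unique optimum the bound is always below one, so it contains (2) under these hypotheses.

The proof also covers respectful crossover with any deterministic schedule $p_t\le1/l$ satisfying $\sum p_t=\infty$. Put $a=e^{-ns}(4n)^{-n}$ and use $\beta_t=ap_t$ and $\rho_t=(1-p_t)^n$ in (3). For $\delta^*=a/(n+a)$ we get $\delta_{t+1}-\delta^*\ge(\rho_t-\beta_t)(\delta_t-\delta^*)$, where $0\le\rho_t-\beta_t\le1-p_t$. Hence $\liminf\delta_t\ge\delta^*$ and

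$$\limsup_{t\to\infty}P\{Z_t=f^*\}\le N^*\exp\!\big(-le^{-ns}/(4n)^{n+1}\big).$$

This is a quantitative counterpart of the negative result in [3].

Theorem 3 is strong only for small populations. If $s$ is small, Lemma 1 reaches populations of polynomial size.

**Theorem 4.** Let the crossover be blind. For every initialization and every $t\ge1/p$, the probability that $Y_t$ contains a maximizer is at most

$$\sqrt{nN^*/p}\;\exp\!\Big(-\tfrac1{30}\min\{l,\sqrt\Gamma\}\Big).$$

The same bound holds for $P_\infty$.

*Proof.* Put $\mu=\frac16\min\{l,\sqrt\Gamma\}$, $T=\lceil\mu/(pl)\rceil$ and $m=lu_T$. Then $T\le1+1/(6p)\le1/p$ and

$$plT\ge m\ge\tfrac l2(1-e^{-2\mu/l})\ge\tfrac56\mu.$$

Condition on $Y_{t-T}$ and apply Lemma 1 to the next $T$ generations. Take for $K$ the set of all loci, put $M=e\cdot m$, and let $E$ be the event that the last population contains a maximizer.

By (S), $Q(E)\le nN^*(1-u_T)^l\le nN^*e^{-m}$. The distance $V$ of a string from its shadow is binomial with mean at most $m$, so $Q\{V>M\}\le e^{-M}\mathrm E_Qe^V\le e^{-m}$. Thus $Q(E)+Q(F)\le nTN^*e^{-m}$.

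If $T\ge2$, then $T-1<\mu/(pl)$ and $m\le2pl(T-1)<2\mu$. Consequently

$$\tfrac12n(T-1)s^2M^2\le\frac{e^2\mu^2}{\Gamma}\,m\le\frac m4.$$

For $T=1$ the left side is zero. Lemma 1 now gives $P(E)\le\sqrt{nTN^*}\,e^{-m/4}$, and $m/4\ge\frac1{30}\min\{l,\sqrt\Gamma\}$. □

For $p=1/l$, $s=O(1/l)$ and $N^*=1$ the bound is $\sqrt{nl}\,\exp(-\Omega(l/\sqrt n))$. For smaller populations a stronger statement holds: no Lipschitz statistic of an individual departs much from its value on a random string.

**Theorem 5.** Let the crossover be blind. Let $\psi:\mathbb B^l\to\mathbb R$ satisfy $|\psi(x)-\psi(y)|\le H(x,y)$, and let $\bar\psi$ be its average over $\mathbb B^l$. For $0<\varepsilon<1$ put

$$T=\Big\lceil\frac{\ln(1/\varepsilon)}{2p}\Big\rceil,\qquad k=\Big\lfloor\min\Big\{\varepsilon l,\frac{\varepsilon^2}{4nTs^2}\Big\}\Big\rfloor,$$

and assume $k\ge1$. Then for every initialization and every $t\ge T$,

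$$P\Big\{\max_j|\psi(Y_{t,j})-\bar\psi|>2\varepsilon l\Big\}\le\sqrt2\,nl\,e^{-\varepsilon^2k/8},\tag{4}$$

$$\mathrm E|\psi(Y_{t,j})-\bar\psi|\le l\big(2\varepsilon+\sqrt2\,e^{-\varepsilon^2k/8}\big)\quad\text{for each }j.\tag{5}$$

*Proof.* Choose disjoint sets $K_1,\dots,K_N$ of $k$ loci each, where $N=\lfloor l/k\rfloor$. Let $\psi_i(x)$ be the average of $\psi$ over the strings that agree with $x$ on $K_1\cup\dots\cup K_i$, and put $\Delta_i=\psi_i-\psi_{i-1}$. Fewer than $k$ loci are left over, so

$$|\psi-\bar\psi|\le\varepsilon l+\sum_{i=1}^N|\Delta_i|.\tag{6}$$

As a function of the bits in $K_i$, with the other bits fixed, $\Delta_i$ has average zero and changes by at most one per bit. In particular $|\Delta_i|\le k$.

Condition on $Y_{t-T}$ and use Lemma 1 with $K=K_i$ and $M=k$, so that $F$ is empty. Under $Q$, condition on the rest of the history. This fixes the bits of $Y_{t,j}$ outside $K_i$. By (S) the bits in $K_i$ are independent, and each is one with a probability within $\frac12(1-2p)^T\le\varepsilon/2$ of $1/2$. Coupling them with fair bits shows that the conditional mean of $\Delta_i(Y_{t,j})$ has absolute value at most $\varepsilon k/2$.

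Theorem 2 gives $Q\{|\Delta_i(Y_{t,j})|>\varepsilon k\}\le2e^{-\varepsilon^2k/2}$. Since $\frac12nTs^2k^2\le\varepsilon^2k/8$, Lemma 1 yields

$$P\{|\Delta_i(Y_{t,j})|>\varepsilon k\}\le\sqrt2\,e^{-\varepsilon^2k/8}.$$

Both claims follow from (6). □

Let $p=1/l$, $s=O(1/l)$ and $n=o(l)$. Then $k\to\infty$ for each fixed $\varepsilon$, and (5) with $\psi=(\ln f)/s$ gives

$$\lim_{t\to\infty}\mathrm E\,\big|\ln f(Y_{t,j})-\overline{\ln f}\,\big|=o(1)\qquad(l\to\infty).\tag{7}$$

The variants that store the best solution found do converge [2, Theorems 6 and 7]. The next two results limit their speed. *Uniform initialization* means that the bits of $Y_0$ are independent and fair.

**Corollary 1.** Under uniform initialization, the bound of Theorem 3 holds for $P\{Z_t=f^*\}$ at every $t\ge0$, and Theorems 4 and 5 hold for every $t\ge0$. If $q$ is the bound of Theorem 3 or 4, a maximizer is generated by time $t$ with probability at most $2(t+1)q$.

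*Proof.* The loci are lost in $Y_0$ independently with probability $2^{-n}$, and $\delta\le\beta/p\le2^{-n}$. Hence (3) may be started at $\delta_0=\delta$.

In the arguments that use a window of $T>t$ generations, prepend $T-t$ generations consisting of mutation only. They preserve the uniform distribution and contribute no factor to $\Lambda$, so the proofs are unchanged.

Finally, if $Y_t$ contains a maximizer, so does $X_t$ with probability at least $1-(1-1/n)^n>1/2$. A union bound over time completes the proof. □

**Corollary 2.** Fix $\alpha,d,\gamma,\eta>0$. Let the objective function $g\ge0$ change by at most $d$ per bit and have average $\bar g\ge\alpha l$. Assume blind crossover, uniform initialization, $p=1/l$ and $n\le l^{1-\gamma}$. With probability $1-e^{-\Omega(l/n)}$, no string in the first $e^{\Omega(l/n)}$ generations has value above $(1+\eta)\bar g$.

*Proof.* The function $f=\max\{g,\alpha l/2\}$ is $s$-smooth with $s=2d/(\alpha l)$. Apply (4) and Corollary 1 to the run on $f$, with $\psi=g/d$ and a constant $\varepsilon<1$ such that $2\varepsilon d\le\alpha\min\{\eta,1/2\}$. Then $k=\Theta(l/n)$.

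By a union bound, with the stated probability all strings of these generations satisfy $|g-\bar g|\le\min\{\eta,1/2\}\alpha l$. On such strings $f=g$, so the runs on $f$ and $g$ coincide. □

This covers OneMax, MAX-CUT on graphs of bounded degree with $\Omega(l)$ edges, and MAX-SAT with $\Omega(l)$ clauses and boundedly many occurrences of each variable. In [9] two parents are drawn afresh for each offspring. That only doubles the number of draws in Lemma 1, so Theorems 4 and 5 hold for that model with $2n$ in place of $n$, and Corollary 2 holds as stated.

## 5 Discussion of results with respect to sharpness

To match Theorem 3, consider the operator that replaces every individual by the fittest string that can be assembled from the bit values present at each locus. It is a whole-population version of optimized crossover [14]. It is respectful but not blind.

**Theorem 6.** Let $p\le1/l$, $s>0$ and $\nu=\min\{n,\ln l\}$. There is an $s$-smooth $f$ with a unique maximizer for which this operator gives

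$$P_\infty\ge(1-\omega)\exp\!\big(-(600/\nu)^n\,l\theta\big),\qquad\omega=\min\{0.85^n,\,2n^n\theta\}.$$

*Proof.* Put $v=\min\{e^{ns/(n-1)},2/(pl)\}$, $r=v^{(n-1)/n}$ and $f(x)=r^{|x|}$. Then $1<r\le e^s$ and $r^{-n}\le\theta$. Crossover produces $n$ copies of the bitwise OR $y$ of $X_t$. Let $D$ be the number of zeros of $y$, and $D'$ the corresponding number one generation later.

*Decrease.* With probability $nDp(1-p)^{nl-1}$ exactly one flip occurs in the population and it corrects a zero. The first draw then picks this mutant with probability at least $1/n$. Hence

$$P\{D'=D-1\mid X_t\}\ge4^{-n}pD.\tag{8}$$

*Increase.* Measure fitness in units of $f(y)$. For $y_i=1$ let $A_i$ be the event that every selected string was flipped at $i$ and has fitness at most $1/r$. If $D'>D$, every selected string has more than $D$ zeros. Therefore $(D'-D)_+\le\sum_i1_{A_i}$.

Take a union bound over one individual flipped at $i$. Suppose the other $n-1$ individuals receive $R$ flips, $\kappa$ of them at locus $i$. By the inequality of arithmetic and geometric means, their total fitness is at least $(n-1)r^{-R/(n-1)}$. Thus

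$$P\{A_i\mid X_t\}\le np\,r^{-n}(n-1)^{-n}\,\mathrm E[(1+\kappa)^nv^R].$$

The inequality $x^n\le(n/(e\nu))^ne^{\nu x}$ gives $(1+\kappa)^n\le(n/\nu)^nl^\kappa$. Since $plv\le2$,

$$\mathrm E[l^\kappa v^R]\le(1+plv)^n(1+pv)^{nl}\le(3e^2)^n\le23^n.$$

Using $(n/(n-1))^n\le4$ we obtain

$$\mathrm E[(D'-D)_+\mid X_t]\le U:=4npl\theta\,(23/\nu)^n.\tag{9}$$

*Stationary law.* Let $\pi$ be the stationary law and $\lambda=4^nU/p$. The expected increase of $D$ equals its expected decrease, so (8) and (9) give $\mathrm E_\pi D\le\lambda$. The flows between $\{D<k\}$ and $\{D\ge k\}$ are also equal, so $\pi\{D=k\}\le(\lambda/k)\,\pi\{D<k\}$ for $k\ge1$.

If $\lambda\le1/2$, then $\pi\{D=0\}\ge1-\lambda\ge e^{-2\lambda}$. Otherwise Markov's inequality gives

$$\tfrac12\le\pi\{D\le2\lambda\}\le\pi\{D=0\}\prod_{k=1}^{\lfloor2\lambda\rfloor}\frac{3\lambda}{k}\le\pi\{D=0\}\,e^{3\lambda}.$$

In both cases $\pi\{D=0\}\ge e^{-5\lambda}$, and $5\lambda=20n(92/\nu)^nl\theta\le(600/\nu)^nl\theta$.

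*Last step.* Let $D=0$. The number $J$ of unmutated strings is binomial with success probability $(1-p)^l\ge1/4$. Selection misses all of them with probability at most $\mathrm E(1-J/n)^n\le\mathrm Ee^{-J}\le0.85^n$. This probability is also at most $P\{J=0\}+((n-1)/r)^n\le2n^n\theta$. □

Let $\Pi$ be the supremum of $P_\infty$ over all respectful crossover operators and all $s$-smooth functions with a unique maximizer.

**Corollary 3.**

(a) There are constants $c_n,C_n>0$, depending only on $n$, such that for all $l\ge2$, $p\le1/l$ and $s>0$,
$$c_n\,l\theta\le-\ln\Pi\le C_n\,l\theta.$$

(b) Let $p=1/l$, fix $\varepsilon>0$ and let $l\to\infty$. Uniformly in $s$, we have $\Pi\to0$ if $n\le(1-\varepsilon)\ln l/\ln\ln l$, and $\Pi\to1$ if $n\ge(1+\varepsilon)\ln l/\ln\ln l$.

*Proof.* Combine Theorems 3 and 6. For (a), note that $\nu\ge\ln2$ and $-\ln(1-\omega)\le4\omega\le8n^n\theta$.

In (b), $\theta=1$. Below the threshold, $(4n)^{n+3}\le l^{1-\varepsilon+o(1)}$. Above it, $\omega\to0$. Moreover $(\nu/600)^n\ge l^{1+\varepsilon-o(1)}$, because for large $l$ both $n$ and $\nu$ are at least $(1+\varepsilon)\ln l/\ln\ln l$. □

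The condition $n=o(l)$ in (7) cannot be weakened to $n=O(l)$.

**Theorem 7.** Let $n\ge l\ge10$, $p=s=1/l$ and $f(x)=e^{s|x|}$. With gene pool crossover,

$$\lim_{t\to\infty}\mathrm E\ln f(Y_{t,j})\ge\overline{\ln f}+\tfrac1{40}.$$

*Proof.* Work in the stationary chain and fix a locus. Let $z$ be its frequency of ones in $X_t$. Given $X_t$, all bits of $Y_{t+1}$ are independent. The bits $x_1,\dots,x_n$ at this locus have mean $q=p+(1-2p)z$.

Let $c_j$ be the fitness values computed from the other loci, normalized to sum to one. They satisfy $c_j\le e/n$ and are conditionally independent of the $x_j$. Hence $A=\sum c_jx_j$ satisfies

$$\mathrm E[A\mid X_t]=q,\qquad\mathrm E[A(1-A)\mid X_t]\ge(1-e/n)\,q(1-q).$$

A draw yields a one with probability $w=e^sA/(1+(e^s-1)A)$. Therefore

$$w-A\ge(1-e^{-s})A(1-A),\qquad w(1-w)\ge e^{-s}A(1-A).$$

The next frequency $z'$ has $\mathrm Ez'=\mathrm Ew$ and $\mathrm Ez'(1-z')=(1-1/n)\,\mathrm Ew(1-w)$. Also $q(1-q)=p(1-p)+(1-2p)^2z(1-z)$. By stationarity, $V=\mathrm Eq(1-q)$ satisfies

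$$V\ge p(1-p)+(1-2p)^2\big(1-\tfrac1n\big)e^{-s}\big(1-\tfrac en\big)V\ge p(1-p)+\Big(1-\frac{6+e}{l}\Big)V,$$

so $V\ge1/10$. Stationarity of the mean gives $2p(\mathrm Eq-\frac12)=(1-2p)\,\mathrm E(w-A)$. Consequently

$$\mathrm Eq-\tfrac12\ge\frac l2\cdot0.8\cdot\frac{0.95}{l}\cdot0.72\cdot\frac1{10}>\frac1{40}.$$

Average over the loci. □

Finally, Theorem 4 forces $P_\infty\to0$ for a unique optimum once $\min\{l,\sqrt\Gamma\}\ge16\ln(n/p)\to\infty$. As a condition on $\Gamma$ this is sharp up to logarithmic factors. The example uses the known benefit of small mutation probabilities [8] and a potential of the kind used in level-based analysis [15].

**Theorem 8.** Let $l\ge4$, $0<s\le1$, $f(x)=e^{s|x|}$ and $p=s/(16l)$. Without crossover,

$$1-P_\infty\le1024\,(l/s)^2e^{-sn/32}.$$

In particular, for $n=\lceil96s^{-1}\ln(l/s)\rceil$ and $l\to\infty$ we have $P_\infty\to1$, while $\Gamma=\Theta(1/\ln(n/p))$.

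*Proof.* Put $\alpha=s/8$. For $0\le j<l$ let $N_j$ count the strings of $Y_t$ with at most $j$ zeros. Given $Y_t$, the next value $N_j'$ is binomial with some mean $\mu_j$, so $\mathrm E[e^{-\alpha N_j'}\mid Y_t]\le\exp(-(1-e^{-\alpha})\mu_j)$.

With $z=N_j/n$, a draw chooses one of these strings with probability at least

$$\frac{e^sz}{1+(e^s-1)z}\ge(1+s/3)\min\{z,1/2\}.$$

Both $(1-p)^l$ and $(1-e^{-\alpha})/\alpha$ are at least $1-s/16$, and $(1+s/3)(1-s/16)^2\ge1$. Hence

$$\mathrm E[e^{-\alpha N_j'}\mid Y_t]\le e^{-\alpha N_j}+e^{-\alpha n/2}.$$

If $Y_t$ lacks the optimum, let its best string have $j+1$ zeros. Then $N_j=0$ and $\mu_j\ge p(1-p)^{l-1}\ge p/2$. For this $j$ the left side is therefore at most $1-\alpha p/8$. Summing over $j$ in the stationary chain gives

$$P\{Y_t\text{ lacks the optimum}\}\le\frac{8l}{\alpha p}\,e^{-\alpha n/2}.$$

If $X_t$ lacks the optimum, so does $Y_{t+1}$ with probability at least $(1-p)^n\ge e^{-\alpha n/4}$. Dividing by this factor proves the bound. The last statement follows from $\Gamma=1/(16ns)$. □

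## 6 Conclusions

With respectful crossover, a unique optimum, $p\le1/l$ and a fixed population size, the best attainable limit in (2) is $\exp(-\Theta(l\theta))$. For $p=1/l$, blind crossover and $O(1/l)$-smooth functions with a unique optimum, the limit tends to zero for populations of almost quadratic size. In that setting, sublinear populations have asymptotically the fitness of random strings.

Two questions remain open. The operator that attains the threshold in Corollary 3 is not blind, so the threshold for blind crossover may be larger. Also, Theorem 8 uses a small mutation probability and does not show that the restriction to $n$ below about $l^2$ in Theorem 4 is necessary when $p=1/l$.
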